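# Risk-Averse Regret Games: What a Class of Experts Costs at High Confidence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Predicting binary outcomes against an adversary requires randomisation, so the regret is random even after the outcomes are fixed. Koolen [11, Chapter 2] solves the game whose cost is the expected regret. For every class of static experts, the adversary tosses fair coins, the value is a Rademacher average, and the optimal forecaster consults one uniformly random future.

The forecaster's own coins, however, add noise of order $\sqrt T$ over $T$ trials, which can be as large as the regret itself. *How complex is a class of experts for a forecaster who cares about this noise?*

The usual high-probability bounds add a concentration term to the expected regret, which suggests that the Rademacher average is still the answer. We show that the answer is a partition function, dominated by the rare outcome sequences on which no expert does well. This quantity can be much smaller, and it ranks prediction problems in a different order.

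**The Game** In each trial $i=1,\dots,T$ we choose a prediction $p_i\in\{-1,+1\}$, and Adversary simultaneously chooses an outcome $x_i\in\{-1,+1\}$. Both players see all earlier moves and may randomise. Our regret is $R=L(p,x)-L^*(x)$, where $L$ counts our mistakes and $L^*$ those of the best expert. We write
$$H_t:=-\sum_{i\le t}p_ix_i,\qquad M(x):=T-2L^*(x),\qquad\text{so that}\qquad 2R=H_T+M(x).$$
Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to uniformly random outcomes. Then $S_t:=x_1+\dots+x_t$ is a simple random walk.

**Experts** A class of *static experts* is a nonempty set $\Xi\subseteq\{\pm1\}^T$. In this case $M(x)=\max_{\xi\in\Xi}\langle\xi,x\rangle$, and $L^*$ is 1-Lipschitz in the Hamming metric. The class is *symmetric* if $\Xi=-\Xi$. Koolen's constant experts and switching experts both form symmetric classes. The minimax expected regret is $\mathcal V=\frac12\mathbb E[M]$. The quantity that takes its place below is
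$$\phi(\eta):=-\ln\mathbb E\big[e^{-\eta M}\big],\qquad \eta>0 .$$

**Results** First, we solve the game with cost $e^{2\eta R}$ exactly, for every 1-Lipschitz $L^*$. Its value is $(\cosh\eta)^Te^{\phi(\eta)}$. The random playout remains minimax once its future is drawn from a Gibbs distribution.

Second, we show that $\phi$ also governs the minimax *probability* of large regret, with nearly matching bounds for symmetric classes.

Third, we evaluate the answer for experts with at most $m\ge2$ constant blocks. When $m\ll\ln(1/\delta)\ll\sqrt T$, the least regret that can be guaranteed with probability $1-\delta$ is
$$\sqrt{\frac T2\ln\frac1\delta}\;+\;\Big(\frac34+o(1)\Big)\frac{(\pi(m-1))^{2/3}}{(2\ln(1/\delta))^{1/6}}\,\sqrt T. \tag{1.1}$$
The first term is classical and does not involve the experts. The usual bound has $\mathcal V=\Theta(\sqrt{mT})$ as its second term. The true second term shrinks as we demand more confidence.

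Finally, at high confidence four adversarial experts are harder than any fixed number of static ones. In expectation, a large enough static class is the harder problem.

**Goal & Outline** Section 2 solves a single trial and Section 3 the repeated game. Section 4 passes from exponential moments to tail probabilities. We treat switching experts in Section 5 and adversarial experts in Section 6. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Reciprocal 2×2 Games

Put $\theta:=e^{2\eta}>1$, so that our cost is $\theta^R$. A mistake multiplies this cost by $\theta$. The resulting one-trial game becomes linear when we write its entries as reciprocals. We identify a mixed strategy with its probability of playing $+1$, and call it an *equaliser* if all replies give the same expected cost.

**2.1. LEMMA.** *Let $a,b>0$ with $1/\theta\le a/b\le\theta$. The game*

| | outcome $+1$ | outcome $-1$ |
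|---|---|---|
| prediction $+1$ | $1/a$ | $\theta/b$ |
| prediction $-1$ | $\theta/a$ | $1/b$ |

*has value $(1+\theta)/(a+b)$. Optimal equalisers for us and for Adversary are*
$$\hat\sigma=\frac{\theta b-a}{(\theta-1)(a+b)}\qquad\text{and}\qquad\hat\tau=\frac a{a+b}.$$

*Proof.* The condition on $a/b$ says that $\hat\sigma\in[0,1]$. Substitution shows that both columns cost $(1+\theta)/(a+b)$ against $\hat\sigma$, and that both rows cost the same amount against $\hat\tau$. □

## 3 Risk Aversion with a 1-Lipschitz Best Expert

For a sequence $x$ of $t\le T$ outcomes, define
$$Z_x:=\sum_{z\in\{\pm1\}^{T-t}}\theta^{L^*(xz)}.$$
The *Gibbs distribution* gives a full sequence $x$ probability proportional to $\theta^{L^*(x)}$.

### Solving the Game

**3.1. THEOREM.** *Let $L^*$ be 1-Lipschitz. The game with cost $\theta^R$ has value*
$$\mathcal W=\frac{(1+\theta)^T}{\sum_{x}\theta^{L^*(x)}}=(\cosh\eta)^T\,e^{\phi(\eta)}.$$
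*After outcomes $x$, our minimax strategy is $\hat\sigma$ from Lemma 2.1 with $a=Z_{x+}$ and $b=Z_{x-}$. Adversary's maximin strategy draws the whole sequence in advance from the Gibbs distribution. Both strategies are equalisers.*

*Proof.* We show by backwards induction that the subgame after a history $(p,x)$ of length $t$ has value
$$\theta^{L(p,x)}(1+\theta)^{T-t}/Z_x .$$
For $t=T$ this is the cost. For $t<T$, the values of the four successor games form $\theta^{L(p,x)}(1+\theta)^{T-t-1}$ times the matrix of Lemma 2.1, with $a=Z_{x+}$ and $b=Z_{x-}$. By the Lipschitz property, corresponding terms of these two sums are within a factor $\theta$. So the lemma applies, and $a+b=Z_x$ completes the induction. Adversary's probabilities $Z_{x+}/Z_x$ are the conditional probabilities of the Gibbs distribution. □

Although Adversary wants our regret to be large, she favours sequences on which the best expert is *bad*. As $\theta\downarrow1$, the quantity $\log_\theta\mathcal W$ tends to $\mathcal V$. As $\theta\to\infty$ it tends to $T-\max_xL^*(x)$, which for a static class is $T$ minus its covering radius.

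### A Gibbs Playout

For integer-valued $L^*$, Koolen's Algorithm 2.1 needs a change in its sampling step only.

> **Algorithm 1** Gibbs playout
>
> **Input:** past outcomes $x$, of length $t<T$.
>
> 1. Draw a full sequence from the Gibbs distribution conditioned on the prefix $x$. Let $z$ be its last $T-t-1$ outcomes.
> 2. Predict the sign $w$ that minimises $L^*(xwz)$, breaking a tie with a fair coin.

**3.2. THEOREM.** *If $L^*$ is 1-Lipschitz and integer-valued, then Algorithm 1, run with a fresh sample in each trial, plays our minimax strategy.*

*Proof.* Let $a_z=\theta^{L^*(x,+1,z)}$ and $b_z=\theta^{L^*(x,-1,z)}$. Their sums over $z$ are $a=Z_{x+}$ and $b=Z_{x-}$. Step 1 yields $z$ with probability $(a_z+b_z)/(a+b)$. The ratio $b_z/a_z$ is $\theta$, $1$ or $1/\theta$, and step 2 then predicts $+1$ with probability $1$, $\frac12$ or $0$ respectively. In all three cases this probability equals
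$$\frac{\theta b_z-a_z}{(\theta-1)(a_z+b_z)}.$$
Averaging over $z$ gives $\hat\sigma$. □

### Example

In [11, Section 2.8.2] there are three trials, and the three experts each predict $+1$ exactly once. Here $Z_+=(1+\theta)^2$ and $Z_-=2(1+\theta)$. So $\mathcal W=(1+\theta)^2/(3+\theta)$, and our first prediction is $+1$ with probability $1/(3+\theta)$. Letting $\theta\downarrow1$ recovers the regret $3/4$ and the probability $1/4$ computed there.

## 4 The Probability of Large Regret

For $\rho>0$, let $\delta(\rho)$ be the value of the game that costs $1$ if $R\ge\rho\sqrt T/2$ and $0$ otherwise. From now on
$$\eta:=\rho/\sqrt T\qquad\text{and}\qquad\phi:=\phi(\eta),$$
so we lose exactly when $H_T+M\ge\eta T$. Theorem 3.1, Markov's inequality and $\cosh\eta\le e^{\eta^2/2}$ show that the Gibbs playout guarantees
$$\ln\delta(\rho)\le-\rho^2/2+\phi. \tag{4.1}$$

For comparison, minimising the expected regret and then applying the Hoeffding–Azuma inequality gives the exponent $-\frac12(\rho-2\mathcal V/\sqrt T)^2$. Its second term is linear in $\rho$.

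That linear term is a real cost of the uniform playout. Take the two constant experts and alternating outcomes. The predictions are independent, with probabilities $\frac12+O((T-t+1)^{-1/2})$, and the regret has mean $\mathcal V\sim\sqrt{T/2\pi}$. As $T\to\infty$, the failure probability therefore tends to the standard normal tail at $\rho-\sqrt{2/\pi}$. For the same experts $\phi=\ln\rho+O(1)$.

We now show that no strategy does much better than (4.1). This does not follow from Theorem 3.1, since a strategy aimed at one threshold may accept enormous regret once it has lost. Adversary will instead play a long opening drawn in advance, followed by a short adaptive endgame.

We use one standard consequence of Stirling's formula. For an absolute constant $c>0$,
$$\mathbb P(S_t\ge y\sqrt t)\ge\frac{c}{1+y}\,e^{-y^2/2}\qquad(0\le y\le t^{1/4}). \tag{4.2}$$

### The Opening

The first lemma holds for arbitrary $L^*$.

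**4.1. LEMMA.** *Fix $t\le T$. Suppose that every subgame after a history $(p,x)$ of length $t$ with $H_t\ge\eta t$ has value at least $U(x)>0$. Then*
$$\delta(\rho)\ge\frac{\mathbb P(S_t\ge\eta t)}{\mathbb E[1/U]}.$$

*Proof.* Adversary draws the first $t$ outcomes with probability proportional to $1/U(x)$, and then plays optimally. It suffices to consider a deterministic strategy of ours. Each $p_i$ is then a function of earlier outcomes, so $x\mapsto(-p_ix_i)_{i\le t}$ is a bijection of $\{\pm1\}^t$. Hence exactly $2^t\,\mathbb P(S_t\ge\eta t)$ sequences lead to $H_t\ge\eta t$. Each contributes at least $2^{-t}/\mathbb E[1/U]$ to our probability of losing. □

### The Endgame

Fix a fractional expert $\zeta$. Adversary can force on us all the noise that we would incur by sampling our predictions from $\zeta$.

**4.2. LEMMA.** *There are absolute constants $v_0$ and $C_0$ with the following property. Let $\zeta\in[-1,1]^s$, let $v:=s-\|\zeta\|_2^2\ge v_0$, and let $0\le y\le v^{1/4}$. Against any strategy of ours, Adversary can achieve*
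$$\sum_{i\le s}(\zeta_i-p_i)x_i\ge y\sqrt v$$
*with probability at least $\exp(-y^2/2-C_0(1+y))$.*

*Proof.* Let $\bar p_i$ be the mean of $p_i$ given the history. Adversary plays $x_i=+1$ if $\zeta_i\ge\bar p_i$, and $x_i=-1$ otherwise.

Take independent uniform variables $\omega_i\in[-1,1]$. Realise our prediction as $p_i=\operatorname{sign}(\bar p_i-\omega_i)$, and put $q_i=\operatorname{sign}(\zeta_i-\omega_i)$. Then $(q_i-p_i)x_i\ge0$, so the sum in the lemma is at least
$$D:=\sum_{i\le s}(\zeta_i-q_i)x_i .$$
The terms of $D$ are martingale differences bounded by $2$. Their conditional variances $1-\zeta_i^2$ add up to $v$.

Let $\Psi(\mu)$ be the sum of their conditional cumulant generating functions. Boundedness gives $|\Psi'''|\le4\Psi''$. So on every path, for $0\le\mu\le1$,
$$\Psi''(\mu)=v+O(\mu v),\qquad\Psi'(\mu)=\mu v+O(\mu^2v),\qquad\Psi(\mu)=\tfrac12\mu^2v+O(\mu^3v).$$
Take $\mu=(y+K)/\sqrt v$ for a constant $K$ to be chosen, and let $v_0=\max\{K^4,16\}$. Then $\mu\le1$ and $\mu^2v\le4\sqrt v$.

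Under the tilted law with density $e^{\mu D-\Psi(\mu)}$, the variable $D-\Psi'(\mu)$ is a sum of martingale differences with total variance $O(v)$. Also $\Psi'(\mu)=(y+K)\sqrt v+O(\sqrt v)$. These implied constants do not depend on $K$. By Chebyshev's inequality, a large enough absolute $K$ gives the event
$$y\sqrt v\le D\le(y+2K)\sqrt v$$
tilted probability at least $\frac12$. On this event $\mu D-\Psi(\mu)\le y^2/2+O(1+y)$. Undoing the tilt proves the claim. □

### Choosing the Fractional Expert

Let $\Xi$ be symmetric. We measure its complexity on final segments by
$$B:=\max_{1\le s\le T}\frac1{\sqrt s}\,\mathbb E\Big[\max_{\xi\in\Xi}\sum_{i>T-s}\xi_ix_i\Big].$$
Taking $s=1$ shows that $B\ge1$. Taking $s=T$ and using Jensen's inequality shows that $\phi\le B\rho$. If $\Xi$ has VC dimension $d$, then the expectation above is $O(\sqrt{ds})$ by Dudley's chaining bound [6], so $B=O(\sqrt d)$.

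For a split $T=t+s$, we write $\zeta'$ for the first $t$ coordinates of a vector $\zeta$, and $\zeta''$ for the last $s$.

**4.3. LEMMA.** *Let $\eta\le T^{-1/4}$ and $x\in\{\pm1\}^t$. There is a $\zeta$ in the convex hull of $\Xi$ for which $g:=\langle\zeta',x\rangle$ and $b:=\|\zeta''\|_2^2$ satisfy $g\ge\eta b$ and*
$$-\ln\mathbb E_z\big[e^{-\eta M(xz)}\big]\le\eta\big(g-\tfrac12\eta b\big)+2B\eta\sqrt s+1 .$$

*Proof.* Let $\zeta$ maximise $g-\frac12\eta b$ over the convex hull. First-order optimality says that every $\xi$ in the hull satisfies
$$\langle\xi',x\rangle-\eta\langle\xi'',\zeta''\rangle\le g-\eta b. \tag{4.3}$$
By symmetry the hull contains $\xi=0$, so $g\ge\eta b$.

Let $Q$ be the product distribution on $z\in\{\pm1\}^s$ with mean $\mu=-\eta\zeta''$. Its relative entropy to the uniform distribution is
$$\sum_i\sum_{k\ge1}\frac{\mu_i^{2k}}{2k(2k-1)}\le\sum_i\big(\tfrac12\mu_i^2+\mu_i^4\big)\le\tfrac12\eta^2b+1 .$$
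By (4.3),
$$\mathbb E_Q[M(xz)]\le g-\eta b+\mathbb E_Q\big[\max_{\xi\in\Xi}\langle\xi'',z-\mu\rangle\big].$$

The last term is at most $2B\sqrt s$. To see this, replace $\mu$ by an independent copy $\tilde z$ of $z$, which can only increase the term. Given the set of coordinates where $z$ and $\tilde z$ differ, $z-\tilde z$ is twice a uniform sign vector on that set. Filling the other coordinates with doubled uniform signs increases the expectation again.

Finally, by Jensen's inequality, $-\ln\mathbb E_z[e^{-\eta M}]$ is at most $\eta\,\mathbb E_Q[M]$ plus the relative entropy. □

### Our Minimax Failure Probability

**4.4. THEOREM.** *There is an absolute constant $C$ such that, for every symmetric class and all $64B\le\rho\le T^{1/4}/C$,*
$$\phi-C(B\phi)^{2/3}-\ln\rho-C\;\le\;\ln\delta(\rho)+\frac{\rho^2}2\;\le\;\phi .$$

In particular, $\ln\delta(\rho)=-\rho^2/2+(1+o(1))\phi$ whenever $\phi\gg B^2+\ln\rho$.

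*Proof.* The upper bound is (4.1). For the lower bound, note that symmetry gives $M\ge0$ and hence $\phi\ge0$.

Fair coins make $H_T$ a simple random walk, so (4.2) gives $\ln\delta(\rho)\ge-\rho^2/2-\ln\rho-O(1)$. This suffices if $\phi<64B^2$, because then $\phi\le4(B\phi)^{2/3}$. Assume therefore that $\phi\ge64B^2$.

*The split.* Put $h_0=(\phi^2/B)^{1/3}$. Our assumption gives $h_0^2\ge4\phi$, while $\phi\le B\rho$ and $\rho\ge64B$ give $h_0\le\rho/4$. Let
$$s=\lceil h_0^2/\eta^2\rceil,\qquad t=T-s,\qquad h=\eta\sqrt s .$$
Then $1\le h_0\le h\le2h_0\le\rho/2$, and so $s\le T/4$.

*The expert.* For $x\in\{\pm1\}^t$, take $\zeta$ from Lemma 4.3 and set
$$F(x):=\min\big\{\eta(g-\tfrac12\eta b),\,\phi\big\}.$$
Exponentiating the bound of the lemma and averaging over $x$ gives
$$\mathbb E[e^{-F}]\le e^{-\phi}\big(e^{2Bh+1}+1\big). \tag{4.4}$$
Shrinking $\zeta$ towards $0$ keeps it in the hull and preserves $g\ge\eta b$. By continuity we may thus assume that $\eta(g-\frac12\eta b)=F(x)$. It follows that
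$$0\le g-\eta b\le\phi/\eta\qquad\text{and}\qquad b\le2\phi/\eta^2\le s/2 .$$

*The endgame.* Suppose that $H_t\ge\eta t$. Since $\zeta$ is a mixture of experts,
$$2R\ge\eta t+g+\sum_{i>t}(\zeta_i-p_i)x_i .$$
We therefore lose if the last sum reaches $\eta s-g$. This target equals $y\sqrt v$, where
$$v=s-b\ge s/2\qquad\text{and}\qquad y=\eta\sqrt v-\frac{g-\eta b}{\sqrt v}.$$
We have $0\le y\le h$, where the first inequality uses $\eta^2v\ge h^2/2\ge\phi$. Moreover $v\ge h^2T/(2\rho^2)\ge\max\{h^4,v_0\}$ if $C$ is large. So Lemma 4.2 applies. Expanding the square gives
$$\frac{y^2}2=\frac{h^2}2-F(x)+\frac{(g-\eta b)^2}{2v}\le\frac{h^2}2-F(x)+\frac{\phi^2}{h^2}.$$
The subgame thus has value at least
$$U(x):=\exp\Big(-\frac{h^2}2+F(x)-\frac{\phi^2}{h^2}-C_0(1+h)\Big).$$

*The opening.* Insert this $U$ into Lemma 4.1, and use (4.2), (4.4) and $\eta^2t+h^2=\rho^2$. We obtain
$$\ln\delta(\rho)\ge-\frac{\rho^2}2+\phi-\frac{\phi^2}{h^2}-O(Bh)-\ln\rho .$$
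By the choice of $h$, both $\phi^2/h^2$ and $Bh$ are at most $2(B\phi)^{2/3}$. □

## 5 Switching Experts

Let $\Xi$ consist of all sequences with at most $m$ constant blocks. This class is symmetric. It cannot alternate on $m+1$ trials, so its VC dimension is at most $m$ and $B=O(\sqrt m)$. To compute $\phi$ we need the probability that $M$ is unusually small. This happens when the walk $S$ stays in a narrow strip.

**5.1. LEMMA.** *For any $0\le a_1\le b_1\le\dots\le a_{m-1}\le b_{m-1}\le T$,*
$$\sum_{j<m}|S_{b_j}-S_{a_j}|\;\le\;M\;\le\;2(m-1)\max_i|S_i|+|S_T| .$$

*Proof.* The upper bound is summation by parts. For the lower bound, start two experts with opposite predictions. After trial $a_j$, the one that disagrees with the sign of $S_{b_j}-S_{a_j}$ switches, with a zero increment counted as positive. After trial $b_j$, the other one switches. Each expert switches at most $m-1$ times. They cancel outside the intervals, so the average of their inner products with $x$ is the left-hand side. □

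The next lemma collects classical strip estimates in the form we need.

**5.2. LEMMA.** *Let $0<\epsilon<1$. For every integer $a\ge2$,*
$$\mathbb P\big(\max_{i\le T}|S_i|<a,\ |S_T|\le\epsilon a+1\big)\ge\epsilon\cos^T\!\big(\tfrac\pi{2a}\big). \tag{5.1}$$
*There is a constant $C_\epsilon\ge1$ such that, for all $\ell$ and all $w\ge2/\epsilon$,*
$$\mathbb P\big(\max_{0\le i\le\ell}S_i-\min_{0\le i\le\ell}S_i\le w\big)\le C_\epsilon\exp\Big(-\frac{\pi^2\ell}{2(1+2\epsilon)^2w^2}\Big). \tag{5.2}$$

*Proof.* For $0<\kappa<\pi/2$ and any $c$, the process $\cos(\kappa(S_i-c))/\cos^i\kappa$ is a martingale.

For (5.1), take $\kappa=\pi/(2a)$ and $c=0$, and stop when $|S_i|=a$. This shows that the walk survives $T$ steps with probability at least $\cos^T\kappa$. By induction on time, the surviving mass at a site $j$ of the correct parity is symmetric in $j$ and nonincreasing in $|j|$. At most $a$ sites carry mass, and at least $\epsilon a$ sites of the correct parity have $|j|\le\epsilon a+1$. These carry at least a fraction $\epsilon$ of the mass.

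For (5.2), a walk with range at most $w$ stays in one of $O(1/\epsilon)$ fixed intervals of length $(1+\epsilon)w$. Let $c$ be the centre of one of them, and take $\kappa=\pi/((1+2\epsilon)w)$. On the interval, the cosine is bounded below by a positive constant depending only on $\epsilon$. At the exit points it is nonnegative. So the walk stays inside with probability $O_\epsilon(\cos^\ell\kappa)$. Now use $\cos\kappa\le e^{-\kappa^2/2}$. □

**5.3. THEOREM.** *Let $m\ge2$, $\rho^2/m\to\infty$ and $\rho\le T^{1/4}/C$. Then*
$$\ln\delta(\rho)=-\frac{\rho^2}2+\Big(\frac32+o(1)\Big)\big(\pi(m-1)\rho\big)^{2/3},$$
*and the Gibbs playout attains this bound.*

*Proof.* Put $\Phi=(\pi(m-1)\rho)^{2/3}$ and $w_*=\pi\sqrt{T/\Phi}$, so that
$$\eta(m-1)w_*=\pi^2T/w_*^2=\Phi .$$
The assumptions imply that $m+\ln\rho=o(\Phi)$ and $w_*\to\infty$. By Theorem 4.4 it suffices to prove that $\phi\sim\frac32\Phi$. Fix a small $\epsilon>0$.

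For the upper bound, take $a=\lceil w_*/2\rceil$. The event in (5.1) has probability at least $e^{-(1/2+o(1))\Phi}$. On that event, Lemma 5.1 gives $\eta M\le(1+\epsilon+o(1))\Phi$. Hence $\phi\le(\frac32+\epsilon+o(1))\Phi$.

For the lower bound, take $J=\lceil m/\epsilon\rceil$ consecutive segments of $\ell=\lfloor T/J\rfloor$ trials. If $M\le(m-1)w$, then by Lemma 5.1 the walk has range above $w$ on fewer than $m$ segments. The segments are independent, and eventually $(J-m)\ell\ge(1-2\epsilon)T$. Apply (5.2), with a union bound over the at most $2^J$ sets of exceptional segments. As $J=o(\Phi)$, we find for each fixed $u>0$ and $w=uw_*$ that
$$\mathbb P(\eta M\le u\Phi)\le\exp\Big(-(1-6\epsilon)\frac{\Phi}{2u^2}+o(\Phi)\Big).$$
Letting $u$ run over $\epsilon,2\epsilon,\dots,\lceil2/\epsilon\rceil\epsilon$, we get
$$e^{-\phi}\le e^{-2\Phi}+\sum_u\exp\Big(-(u-\epsilon)\Phi-(1-6\epsilon)\frac{\Phi}{2u^2}+o(\Phi)\Big).$$
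Since $u+1/(2u^2)\ge\frac32$, this gives $\phi\ge(\frac32-10\epsilon-o(1))\Phi$. Now let $\epsilon\downarrow0$. □

To obtain (1.1), set the exponent equal to $\ln\delta$ and write $\rho_0=\sqrt{2\ln(1/\delta)}$. Because $\Phi=o(\rho^2)$, the solution is
$$\rho=\rho_0+\big(\tfrac32+o(1)\big)(\pi(m-1))^{2/3}\rho_0^{-1/3}.$$
The corresponding regret is $\rho\sqrt T/2$.

For fixed $m$ the strategy runs in polynomial time. The sum $Z_x$ depends on $x$ only through its length and the $2m$ loss counters of [11, Section 2.9.1]. A table with at most $(T+1)^{2m+1}$ entries therefore holds all its values.

## 6 Adversarial Experts

Now suppose that Adversary opens each trial by announcing the predictions of $n$ experts. An *advice rule* $\alpha$ chooses this vector as a function of the past outcomes. Each rule determines a function $M$, and hence a function $\phi_\alpha$.

**6.1. THEOREM.** *With $n$ adversarial experts, the game with cost $\theta^R$ has value $(\cosh\eta)^T\max_\alpha e^{\phi_\alpha(\eta)}$.*

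*Proof.* For a vector $\ell$ of cumulative expert losses, put $Z_T(\ell)=\theta^{\min_j\ell_j}$ and
$$Z_t(\ell)=\min_{u\in\{0,1\}^n}\big[Z_{t+1}(\ell+u)+Z_{t+1}(\ell+\mathbf 1-u)\big].$$
By induction, $Z_t$ is nondecreasing and $Z_t(\ell+\mathbf 1)=\theta Z_t(\ell)$. Both terms in the bracket therefore lie between $Z_{t+1}(\ell)$ and $\theta Z_{t+1}(\ell)$. So Lemma 2.1 applies after every announcement, and the induction of Theorem 3.1 gives the value $(1+\theta)^T/Z_0(\mathbf 0)$. Unrolling the recursion shows that $Z_0(\mathbf 0)$ is the minimum of $\sum_x\theta^{L^*(x)}$ over advice rules. □

Koolen observes that two adversarial experts are no harder than two constant ones [11, Section 2.6.3]. With four adversarial experts, no fixed number of static experts is a substitute.

**6.2. THEOREM.** *Fix $n\ge4$, and let $\rho\to\infty$ with $\rho\le T^{1/4}$. Every class of $n$ static experts has*
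$$\ln\delta(\rho)\le-\rho^2/2+O_n(\ln\rho),$$
*whereas $n$ adversarial experts have*
$$\ln\delta(\rho)=-\rho^2/2+\Theta_n(\rho^{2/3}).$$

*Proof.* For each advice vector $v\in\{\pm1\}^n$, let $S^v$ be the running sum of the outcomes in trials with advice $v$. Then $M\le\sum_v|S^v_T|$.

For static experts these sums are independent. By Stirling's formula, each is at most $1+1/\eta$ in absolute value with probability $\Omega(1/\rho)$. So $\phi=O_n(\ln\rho)$, and (4.1) applies.

For adversarial experts, let $a=\lceil\sqrt T\rho^{-1/3}\rceil$. Both $\eta a$ and $T/a^2$ are of order $\rho^{2/3}$. Exactly one sum moves in each trial, so under any advice rule
$$\cos^{-i}\!\big(\tfrac\pi{2a}\big)\prod_v\cos\big(\tfrac{\pi}{2a}S^v_i\big)$$
is a martingale. Stopping it when some $|S^v_i|$ reaches $a$ shows that all sums stay in $(-a,a)$ with probability at least $\cos^T(\frac\pi{2a})$. Hence $\phi_\alpha\le2^n\eta a+O(T/a^2)=O_n(\rho^{2/3})$. Theorem 6.1 and Markov's inequality give the upper bound.

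For the lower bound four experts suffice, as the others can copy them. Adversary announces $(+,+,-,-)$ until $|S_i|$ first reaches $a$, and $(+,-,+,-)$ afterwards. Then $M\ge0$ always. Once the level is reached, the two leading experts disagree in all remaining trials, so that $M\ge a$ at the end.

Let $t=\lceil T/2\rceil$ and $s=T-t$, and let $I(x)$ indicate that the level is reached by time $t$. Eventually $a\le\eta s$ and $a^2\le s$. By (4.2), fair coins in the last $s$ trials allow us to use
$$U(x)=\mathbb P\big(S_s\ge\eta s-aI(x)\big)\ge\Omega(1/\rho)\,\exp\big(-\tfrac12\eta^2s+\eta aI(x)\big)$$
in Lemma 4.1. By (5.2), $\mathbb P(I=0)\le e^{-\Omega(\rho^{2/3})}$, and so $\mathbb E[e^{-\eta aI}]\le e^{-\Omega(\rho^{2/3})}$. Lemma 4.1 and (4.2) now give $\ln\delta(\rho)\ge-\rho^2/2+\Omega(\rho^{2/3})$. □

## 7 Related Research

**Expected Regret** The solution for Lipschitz targets goes back to Cover [5], and minimax prediction with expert advice to Cesa-Bianchi et al. [2]. Random playouts appear in [1] and [11], and were developed into a general method in [13]. Filmus et al. [8] characterise optimal expected mistake bounds for arbitrary hypothesis classes. All these results average over the learner's coins. Theorems 3.1 and 3.2 recover the value and the algorithm of [11, Section 2.8] in the limit $\theta\downarrow1$.

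**High-Probability Regret** The textbook guarantee adds $\sqrt{(T/2)\ln(1/\delta)}$ to a bound on the expected regret [3, Chapter 4]. The closest earlier formulation we know is that of Rakhlin, Sridharan and Tewari [14], who define the minimax probability of exceeding a threshold and bound it from above. Luo and Schapire [12] include the learner's randomisation in a drifting game and recover bounds of the textbook order. Harvey et al. [9] note that this randomisation changes the rate when the adversary may stop adaptively. The leading exponent $-\rho^2/2$ follows from the textbook bound and fair coins. Our contribution to the tail problem is the term that depends on the class, in both directions.

**Borrowed Ideas** Dynamic programming with exponential cost was studied by Howard and Matheson [10]. The formula for $\mathcal W$ resembles Shtarkov's normalising sum for log loss [15], although here the sum stands in the denominator and favours poorly predicted sequences. The bijection between outcomes and prediction errors in Lemma 4.1 is a known device; see Weissman and Merhav [16]. Lemma 4.2 combines Cover's contrary adversary with Cramér's change of measure. Lemma 4.3 is a mean-field estimate in the spirit of [7]. Strip estimates like Lemma 5.2 go back to Chung [4].

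## 8 Conclusion

With exponential cost, the regret game has an exact solution for every 1-Lipschitz best expert and for adversarial experts. For static experts, a playout from the Gibbs distribution is minimax. For symmetric classes, the same partition function determines how the minimax failure probability depends on the class, up to the error in Theorem 4.4. For switching experts this gives the sharp second term in (1.1).

Several questions remain open.

1. What replaces the lower bound of Theorem 4.4 for classes that are not symmetric, or for $\rho$ beyond $T^{1/4}$?
2. Can the Gibbs playout for switching experts run in time polynomial in both $m$ and $T$?
3. What is the coefficient of $\rho^{2/3}$ for $n\ge4$ adversarial experts, and what happens for $n=3$?
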